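# A Pathwise Proof of the Performance Guarantees for Score-Driven Filters

Claude

*Autonomous unpublished manuscript*

**Abstract**

A misspecified filter can only be trusted if its distance to the moving target remains under control. Donker van Heel, Lange, van Dijk and van Os (2024) bound the long-run root mean squared errors of *implicit* and *explicit* score-driven filters. They use a separate argument for each class, both relying on the zero mean of the score at the pseudo-true parameter. We obtain both bounds from one triangle inequality that holds path by path. The proof expands a single square, cancels nothing in expectation, and treats the two filters together. It covers multivariate states, random time-varying learning-rate matrices and unit roots, with the original constants for the implicit filter and smaller ones for the explicit filter. The same lines apply to biased scores, other moments and weighted averages of the two updates.

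**Keywords:** Implicit and explicit updates; Pathwise inequality; Tracking error

## 1 Introduction

Score-driven filters (Creal et al., 2013; Harvey, 2013) follow a latent parameter by moving each prediction along the gradient of a postulated log density. The *explicit* score-driven (ESD) filter computes this gradient at the prediction. The *implicit* score-driven (ISD) filter of Lange et al. (2022) computes it at the update. Since the postulated density is usually wrong, the natural target is the pseudo-true parameter.

The main theorem of Donker van Heel et al. (2024, Theorem 1) bounds the long-run root mean squared error (RMSE) of both filters relative to this target. Its proof derives a mean-square inequality for each filter, in which a cross term vanishes because the score at the target is orthogonal to the prediction error. It then passes to RMSEs through $\sqrt{A^2+B^2}\le A+B$.

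Our starting point is that this last step gives back everything that orthogonality gained. The triangle inequality yields $A+B$ whatever the cross term may be. The theorem should therefore reflect a deterministic property of the update, and we show that it does.

We write both updates as one equation with three terms, involving the filtering error, the prediction error and the score at the target, respectively. Taking norms gives the required one-step inequality. Probability enters only afterwards, through Minkowski's inequality. The complete proof is in Appendix A and uses no result from the filtering or optimization literature.

## 2 Implicit and explicit filters as one recursion

### 2.1 Problem setting

Observations $y_t$ have a true conditional density $p^\dagger(\cdot\mid\theta_t^\dagger)$. The researcher works with a log density $\ell(y\mid\theta)$, where $\theta\in\mathbb R^d$, and $\nabla$ denotes the gradient in $\theta$. The pseudo-true parameter $\theta_t^\star$ minimizes the Kullback–Leibler divergence between the true and postulated densities.

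We write $\|x\|$ for the Euclidean norm, $\|x\|_P=\sqrt{x'Px}$ for its weighted version, and $\|\Phi\|_2$ for the spectral norm. For a random vector $X$, let $\|X\|_{L^2}=(\mathrm E\|X\|^2)^{1/2}$. The loss is $\mathrm{RMSE}_{t|t}=\|\theta_{t|t}-\theta_t^\star\|_{L^2}$.

### 2.2 Filter specification

Fix $\theta_{0|0},\omega\in\mathbb R^d$ and $\Phi\in\mathbb R^{d\times d}$. For weights $\kappa\in[0,1]$ and $\lambda=1-\kappa$, consider

$$\text{prediction:}\qquad \theta_{t|t-1}=\omega+\Phi\,\theta_{t-1|t-1},\tag{1}$$

$$\text{update:}\qquad \theta_{t|t}=\theta_{t|t-1}+H_t\big[\kappa\,\nabla\ell(y_t\mid\theta_{t|t})+\lambda\,\nabla\ell(y_t\mid\theta_{t|t-1})\big].\tag{2}$$

The ISD filter is the case $\kappa=1$, and the ESD filter is the case $\kappa=0$. This weighting is borrowed from the theta method for differential equations (e.g. Iserles, 2009).

The learning rate $H_t$ is a symmetric positive definite matrix that may depend on past data. The eigenvalues of the penalty matrix $P_t=H_t^{-1}$ lie between constants $\mu_{\min}>0$ and $\mu_{\max}<\infty$, almost surely for all $t$. Under Assumption 2 below, (2) is the first-order condition of a strongly concave maximization problem, so it has exactly one solution.

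### 2.3 Differences with existing proofs

The tools used here are classical. We relate their use to three strands of work.

**First**, the closest argument is that of Donker van Heel et al. (2024, Appendix A). For $\kappa=1$, our identity (7) is their equation (22) up to a matrix factor, and we retain their lower bound on its left-hand side and their decomposition of the prediction error. We dispense with the expansion of the right-hand side, both orthogonality arguments, both mean-square inequalities with their conversion to RMSEs, and the separate derivation for the ESD filter. In particular, we need not differentiate under the integral sign to show that the score is centered, or specify a filtration under which it is.

The later version of that paper (Donker van Heel et al., 2026) builds mean squared error bounds on a stability theorem, proved through several intermediate results. That theorem allows non-concave log densities, but assumes a static penalty matrix and the existence of the Hessian. These are different statements, which we do not reprove.

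**Second**, short proofs exist for the stochastic proximal point method, that is, the implicit update with a fixed target and $P_t=\gamma I_d$. Sadiev et al. (2024, Theorem 1) obtain a tight mean-square bound, using independent sampling and centered noise; see also Richtárik et al. (2024). Ryu and Boyd (2014, Theorem 7), as summarized by Sadiev et al. (2024, Section 3), already argue by the triangle inequality. Their one-step bound multiplies the noise by $1/\gamma$, however, whereas Theorem 1 needs $1/(\gamma+\alpha)$, with $\alpha$ the concavity constant.

**Third**, one-step contraction followed by the triangle inequality is standard in time-varying optimization with bounded drift (Madden et al., 2020), also with biased and dependent errors (Bastianello et al., 2021). Expanding a square as in (8) is likewise standard for strongly monotone operators (e.g. Ryu and Boyd, 2016). Our contribution is to show that one pathwise computation of this kind gives both parts of Theorem 1, with matrix learning rates and no loss in the constants.

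## 3 Illustration: A score that never averages out

A scalar example shows why orthogonality should be dispensable. Take the ISD filter with $P_t=\gamma$, $\omega=0$, $\Phi=1$ and the Gaussian score $\nabla\ell(y\mid\theta)=\alpha(y-\theta)$. In place of the pseudo-true path, use the reference path $\theta_t^\star=-qt$, and supply the data $y_t=\theta_t^\star+\sigma/\alpha$, where $q,\sigma>0$.

The score at the reference path equals $\sigma$ in every period, so it consists entirely of bias. The error $e_t=\theta_{t|t}-\theta_t^\star$ satisfies

$$(\gamma+\alpha)\,e_t=\gamma\,(e_{t-1}+q)+\sigma,\qquad\text{so that}\qquad e_t\to\frac{\sigma+\gamma q}{\alpha}.$$

This limit is exactly the ISD bound (5) below, with $\sigma_{\max}=\sigma$. The bound thus already leaves room for a score that always pushes the filter the wrong way.

## 4 Theory: Error bounds from a pathwise inequality

### 4.1 Assumptions

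The following are Assumptions 1a, 2 and 3 of Donker van Heel et al. (2024). Each is imposed for all $t\ge1$.

**Assumption 1 (Increments of the target)** *The pseudo-true parameter exists and is unique, and $\mathrm E[(\theta_t^\star-\theta_{t-1}^\star)(\theta_t^\star-\theta_{t-1}^\star)']\preceq Q$, where $q^2:=\operatorname{tr}(Q)<\infty$.*

**Assumption 2 (Curvature)** *Almost surely, $\theta\mapsto\ell(y_t\mid\theta)$ is continuously differentiable and either*

*(a) $\alpha$-strongly concave, with $\alpha>0$, or*

*(b) $\alpha$-strongly concave with a $\beta$-Lipschitz gradient, where $0<\alpha\le\beta<\infty$.*

**Assumption 3 (Size of the score)** $\int p^\dagger(y\mid\theta_t^\dagger)\,\|\nabla\ell(y\mid\theta_t^\star)\|^2\,\mathrm dy\le\sigma_{\max}^2<\infty$.

Let $s=\sup_{t\ge1}\|\theta_t^\star\|_{L^2}$, which may be infinite. As in the original unit-root application, $\|\Phi-I_d\|_2\,s$ is read as zero when $\Phi=I_d$.

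We also take the initial error to be finite, that is, $\|\theta_0^\star\|_{L^2}<\infty$. This follows from Assumption 1 if $s<\infty$, and the original proof uses it tacitly when discarding the initial term. It cannot be omitted: if the filter of Section 3 observes a constant Cauchy-distributed state in independent Gaussian noise, its RMSE is infinite at every date.

### 4.2 Error bounds

The two parts of the original theorem have the same form, so we state them together.

**Theorem 1 (RMSE bounds; Donker van Heel et al., 2024)** *Suppose Assumptions 1 and 3 hold.*

*1) For the ISD filter, impose Assumption 2a and set*

$$a=\sqrt{\mu_{\min}+2\alpha+\frac{\alpha^2}{\mu_{\max}}},\qquad b=\sqrt{\mu_{\max}}.\tag{3}$$

*2) For the ESD filter, impose Assumption 2b and set, whenever the square root is real,*

$$a=\sqrt{\mu_{\min}},\qquad b=\sqrt{\mu_{\max}-2\alpha}+\frac{\beta}{\sqrt{\mu_{\min}}}.\tag{4}$$

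*In either case, the contraction condition $b\|\Phi\|_2<a$ implies*

$$\limsup_{t\to\infty}\mathrm{RMSE}_{t|t}\;\le\;R:=\frac{\sigma_{\max}/\sqrt{\mu_{\min}}+b\,\big[q+\|\omega\|+\|\Phi-I_d\|_2\,s\big]}{a-b\,\|\Phi\|_2}.\tag{5}$$

Substituting (3) gives the original condition (11) and bound (12). Substituting (4) gives the original condition (13) and bound (14).

For a general weight $\kappa$, the proof produces the constants

$$a_\kappa=\sqrt{\mu_{\min}+2\kappa\alpha+\frac{\kappa^2\alpha^2}{\mu_{\max}}},\qquad b_\kappa=\sqrt{\mu_{\max}-2\lambda\alpha+\frac{\lambda^2\beta^2}{\mu_{\min}}}.\tag{6}$$

The term containing $\beta$ is absent when $\lambda=0$. The second radicand is at least $(\mu_{\min}-\lambda\alpha)^2/\mu_{\min}$, so $b_\kappa$ is always real.

These constants explain why only the ESD filter needs smoothness. The implicit share of the score accompanies the new error, in a term that must be bounded from below, for which concavity suffices. The explicit share accompanies the old error, in a term that must be bounded from above, and this brings in $\beta$.

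As the proof uses nothing about the score at the target except its size, it also gives the following.

**Corollary 1.1 (Other weights, targets and moments)** *Let $\kappa\in[0,1]$ and $p\in[1,\infty]$. Impose Assumption 2a if $\kappa=1$ and Assumption 2b otherwise. Let $\{\theta_t^\star\}$ be any random sequence with $\theta_0^\star\in L^p$ such that, for all $t\ge1$,*

$$\|\theta_t^\star-\theta_{t-1}^\star\|_{L^p}\le q<\infty,\qquad\|\nabla\ell(y_t\mid\theta_t^\star)\|_{L^p}\le\sigma_{\max}<\infty,\qquad\|\theta_t^\star\|_{L^p}\le s.$$

*If $b_\kappa\|\Phi\|_2<a_\kappa$, then $\limsup_{t\to\infty}\|\theta_{t|t}-\theta_t^\star\|_{L^p}\le R$, where $R$ is given by (5) with $(a,b)=(a_\kappa,b_\kappa)$.*

For the ESD filter, $b_0$ never exceeds the constant $b$ in (4). The difference matters under unit roots.

**Corollary 1.2 (Explicit filter with identity prediction)** *Let Assumptions 1, 2b and 3 hold, with $P_t=\gamma I_d$ and $\Phi=I_d$. The long-run RMSE of the ESD filter is finite whenever $\gamma>\beta^2/(2\alpha)$. By contrast, if $\beta\ge2\alpha$, no $\gamma$ satisfies the contraction condition based on (4).*

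We do not claim that this threshold is optimal. For twice differentiable log densities, Donker van Heel et al. (2026, Theorem 1) obtain stability on the larger range $\gamma>\beta/2$.

## 5 Conclusion

The RMSE guarantees for misspecified implicit and explicit score-driven filters follow from the two endpoints of one deterministic inequality. They require curvature of the log density and moment bounds on the target and its score, but no centering of that score. Centering remains valuable for sharper mean-square results, such as the ISD bound under correct specification in Donker van Heel et al. (2024, Theorem 2), which lies outside the scope of this note.

# Appendix

## A Proof of Theorem 1

Write $e_t=\theta_{t|t}-\theta_t^\star$, $u_t=\theta_{t|t-1}-\theta_t^\star$ and $g_t=\nabla\ell(y_t\mid\theta_t^\star)$.

**Update.** Fix $t$ and a realization, and let $G(x)=g_t-\nabla\ell(y_t\mid\theta_t^\star+x)$. Strong concavity gives $x'G(x)\ge\alpha\|x\|^2$, and hence $\|G(x)\|\ge\alpha\|x\|$ by Cauchy–Schwarz. If $\lambda>0$, Assumption 2b also gives $\|G(x)\|\le\beta\|x\|$. Since $\kappa+\lambda=1$, update (2) reads

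$$e_t+\kappa H_tG(e_t)=\big[u_t-\lambda H_tG(u_t)\big]+H_tg_t.\tag{7}$$

For any vector $x$ and scalar $c$,

$$\|x+cH_tG(x)\|_{P_t}^2=x'P_tx+2c\,x'G(x)+c^2\,G(x)'H_tG(x).\tag{8}$$

The eigenvalues of $P_t$ lie in $[\mu_{\min},\mu_{\max}]$, and those of $H_t$ lie in $[1/\mu_{\max},1/\mu_{\min}]$. Comparing term by term with (6), expression (8) is at least $a_\kappa^2\|x\|^2$ for $c=\kappa$, and at most $b_\kappa^2\|x\|^2$ for $c=-\lambda$. Also, $\|H_tg_t\|_{P_t}^2=g_t'H_tg_t\le\|g_t\|^2/\mu_{\min}$. The triangle inequality for $\|\cdot\|_{P_t}$ therefore turns (7) into

$$a_\kappa\|e_t\|\le b_\kappa\|u_t\|+\|g_t\|/\sqrt{\mu_{\min}}.\tag{9}$$

For $\kappa=1$, these are the constants in (3). For $\kappa=0$, the constants in (4) satisfy $a=a_0$ and $b\ge b_0$, as squaring $b$ shows. Thus (9) holds with $(a,b)$ for both filters.

**Prediction.** By (1),

$$u_t=\Phi e_{t-1}-(\theta_t^\star-\theta_{t-1}^\star)+\omega+(\Phi-I_d)\theta_{t-1}^\star.\tag{10}$$

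Assumptions 1 and 3 give $\|\theta_t^\star-\theta_{t-1}^\star\|_{L^2}\le q$ and $\|g_t\|_{L^2}\le\sigma_{\max}$. Insert (10) into (9) and apply Minkowski's inequality, writing $r_t=\|e_t\|_{L^2}=\mathrm{RMSE}_{t|t}$. For $t=1$ this shows that $r_1<\infty$, because $\theta_0^\star\in L^2$. For $t\ge2$ it gives

$$a\,r_t\le b\,\|\Phi\|_2\,r_{t-1}+b\,\big[q+\|\omega\|+\|\Phi-I_d\|_2\,s\big]+\sigma_{\max}/\sqrt{\mu_{\min}}.$$

If $R=\infty$, there is nothing to prove. Otherwise this inequality says that $r_t-R\le\rho\,(r_{t-1}-R)$, where $\rho=b\|\Phi\|_2/a\in[0,1)$. Hence $r_t\le R+\rho^{t-1}(r_1-R)$, and (5) follows. ∎

## B Proof of Corollary 1.1

Inequality (9) and identity (10) were derived for any $\kappa\in[0,1]$, without using the definition of $\theta_t^\star$. Minkowski's inequality holds in $L^p$ for all $p\in[1,\infty]$. The prediction step of Appendix A therefore applies unchanged, with $L^p$ in place of $L^2$ and $(a_\kappa,b_\kappa)$ in place of $(a,b)$. ∎

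## C Proof of Corollary 1.2

Here $a_0^2=\gamma$ and $b_0^2=\gamma-2\alpha+\beta^2/\gamma$. Thus $b_0<a_0$ exactly when $\gamma>\beta^2/(2\alpha)$, and Corollary 1.1 with $p=2$ gives a finite bound.

The constants in (4) require $\gamma\ge2\alpha$. Since $\sqrt z\ge z$ on $[0,1]$, they satisfy

$$\frac ba=\sqrt{1-\frac{2\alpha}{\gamma}}+\frac\beta\gamma\;\ge\;1+\frac{\beta-2\alpha}{\gamma},$$

which is at least one when $\beta\ge2\alpha$. ∎
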